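# Dimension-free ellipsoidal approximation of convex sets with cubic constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we ask up to which degree of the constraints the geometry behind the analytic center method is independent of the number $m$ of variables. The answer is three.

It is first shown that $n$ cubic constraint functions that are convex on a bounded convex feasible region always satisfy the Relative Lipschitz Condition, with constant $M<1.0001$. Such programs can therefore be solved in $O(\sqrt n|\ln\epsilon|)$ linesearches from a centered starting point.

The main result needs no convexity of the polynomials. Every convex body whose boundary lies on $n$ hypersurfaces of degree at most three is within a factor $O(n^7)$ of an ellipsoid, and within a factor $O(n^5)$ if it is centrally symmetric, whatever its dimension. A single convex quartic constraint can force a factor $m^{1/4}$.

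**Key words.** convex programming, analytic center method, Relative Lipschitz Condition, cubic polynomial, ellipsoidal approximation, Lorentzian polynomial

**AMS subject classifications.** 90C25, 90C51, 52A21, 14P10

## 1. Introduction

Den Hertog, Roos, and Terlaky [6] analyzed a large-step analytic center method for convex programs with $n$ constraints in $m$ variables. Their iteration bounds do not contain $m$. For linear and quadratic constraints this rests on their Lemma 4.1: at every interior point, the Hessian of the logarithmic potential defines an ellipsoid that fits inside the feasible region. For other constraints they assume the Relative Lipschitz Condition, and they point out that it may be difficult to verify. One may ask how far beyond degree two the independence of $m$ is automatic.

Degree four is too far. The body $\sum_j y_j^4\le1$ is at distance $m^{1/4}$ from the ellipsoids, and each self-concordant barrier for it has parameter $\Omega(\sqrt m)$ [5, Lemma 11].

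For degree three, several special cases are known. A bounded convex oval of a single cubic is hyperbolic, so Güler's theory [7] applies to it. With several cubics, hyperbolicity is lost. A cubic is compatible, in the sense of Nesterov and Nemirovskii [13], with any barrier for a region on which it is convex. This gives parameter $O(n)$ when linear or quadratic constraints already guarantee convexity. In general one can use the region where the Hessian is positive semidefinite [1] and its log-determinant barrier [16], at the cost of parameter $O(nm)$. The universal barrier has parameter $m$ [12].

Convex sets described by nonconvex functions were studied by Lasserre [11]. For such sets the ellipsoids of barrier theory [9] are not available from the constraints. With cubic constraints, the best general approximation known to us is John's [10]: a factor $m$, or $\sqrt m$ in the symmetric case.

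In this paper we remove $m$ from these bounds. If the cubics are convex on the feasible region, we prove that the Relative Lipschitz Condition holds with an absolute constant, and that a multiple of the logarithmic potential is a barrier with parameter $1.4n$. This part is elementary.

Our main theorem concerns a convex body that is bounded by $n$ arbitrary cubics. Then the potential need not be convex, and its Hessian need not define an ellipsoid. We prove that an approximating ellipsoid exists all the same, with a factor that is polynomial in $n$ alone. In this generality we obtain ellipsoids, but not a barrier or an iteration bound.

The proof uses the following fact: the cube root of a cubic is concave on the convex hull of the part of the boundary that it defines. The spectral argument by which we derive it is that of Shenfeld and van Handel [15], which is also basic to the theory of Lorentzian polynomials [2], [3], [4]. To our knowledge its application to the boundary of a convex set, and the resulting approximation theorem, are new.

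Section 2 fixes the notation, and §3 describes the ellipsoid. The lemmas are proved in §4 and the theorems in §5.

## 2. Preliminaries

Let $\mathcal F\subset\mathbb R^m$ be a compact convex set with nonempty interior $\mathcal F'$. We use two assumptions.

**(A)** $f_1,\dots,f_n$ are nonzero real polynomials of degree at most three, and every boundary point of $\mathcal F$ is a zero of at least one of them.

**(B)** Assumption (A) holds, and every $f_i$ is negative and convex on $\mathcal F'$.

The feasible regions of [6] with constraints of degree at most three satisfy (B). The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

For $y\in\mathcal F'$ put $B_y=(\mathcal F-y)\cap(y-\mathcal F)$, and let $|\cdot|_y$ be the norm with unit ball $B_y$. Thus $|d|_y\le1$ if and only if both $y+d$ and $y-d$ are feasible.

Under (B) we write
$$\phi(y)=-\sum_{i=1}^n\ln(-f_i(y)),\qquad H=\nabla^2\phi(y),\qquad \|d\|_H=\sqrt{d^THd}.$$
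A convex function $f$ satisfies the Relative Lipschitz Condition with constant $M$ if
$$|v^T(\nabla^2f(y+h)-\nabla^2f(y))v|\le M\|h\|_H\,v^T\nabla^2f(y)v \tag{1}$$
for all $v$ and all $y,y+h\in\mathcal F'$. The potential of [6] has a further convex term for the objective. That term only enlarges $H$, so (1) implies the condition used there.

A convex $C^3$ function $F$ on $\mathcal F'$ is a *self-concordant barrier with parameter $\nu$* if it tends to infinity at the boundary and
$$|D^3F[d,d,d]|\le2\,(D^2F[d,d])^{3/2},\qquad (DF[d])^2\le\nu\, D^2F[d,d].$$

We shall work with polarized cubics. Identify a *point* $x\in\mathbb R^m$ with $(1,x)\in\mathbb R^{m+1}$ and a *direction* $v\in\mathbb R^m$ with $(0,v)$. For a polynomial $p$ of degree at most three there is a unique symmetric trilinear form $T$ on $\mathbb R^{m+1}$ with $T(x,x,x)=p(x)$ at all points. Then
$$p(x+v)=p(x)+3T(x,x,v)+3T(x,v,v)+T(v,v,v). \tag{2}$$

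Write $T_x=T(x,\cdot,\cdot)$. We call a symmetric bilinear form *Lorentzian* if it has at most one positive eigenvalue. If $T_x(w,w)>0$, then $T_x$ is Lorentzian if and only if
$$T_x(u,u)\,T_x(w,w)\le T_x(u,w)^2\quad\text{for all }u\in\mathbb R^{m+1}. \tag{3}$$
Where $p>0$, the second derivative of $p^{1/3}$ in the direction $v$ is
$$2p(x)^{-5/3}\big(p(x)T_x(v,v)-T_x(x,v)^2\big).$$
The bracket does not change when a multiple of $x$ is added to $v$. Hence, on an open convex set where $p>0$, the function $p^{1/3}$ is concave if and only if every $T_x$ is Lorentzian.

Suppose that $p(a)>0$ and that $T_a$ is Lorentzian. Scale $p$ so that $p(a)=1$, and define
$$L(u)=T(a,a,u),\qquad N_a(u)^2=2L(u)^2-T(a,u,u).$$
By (3) the form $S(u)=L(u)^2-T(a,u,u)$ is positive semidefinite. Since $N_a^2=L^2+S$, the function $N_a$ is a seminorm, and
$$N_a(a)=1,\qquad |L(u)|\le N_a(u),\qquad |T(a,u,w)|\le N_a(u)N_a(w). \tag{4}$$
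The Hessian of $-\ln p$ at $a$ is $3L^2+6S$, so on directions it lies between $3N_a^2$ and $6N_a^2$.

## 3. The ellipsoid

Under (A) alone, $H$ is of no direct use. For example, the set
$$\{y\in\mathbb R^2: y_2\ge y_1^3,\ 0\le y_2\le1,\ y_1\ge-1\}$$
is convex. Yet at $y=(-s,s^3)$ its potential has $\partial^2\phi/\partial y_1^2=-\frac{3}{4s^2}+\frac1{(1-s)^2}$, which is negative for small $s$. Our remedy is to evaluate the Hessian of each constraint at a point of its own.

Assume (A) and $m\ge2$. Fix $y\in\mathcal F'$, and write $B=B_y$ and $|\cdot|=|\cdot|_y$. The polynomial $\prod_if_i(y+x)f_i(y-x)$ vanishes on $\partial B$. Let $P=p_1\cdots p_l$ be the product of its distinct real irreducible factors. Each $p_j$ has degree at most three, and $l\le\deg P\le6n$.

A point $x\in\partial B$ is *regular* if $x^T\nabla P(x)\ne0$. Exactly one $p_j$ vanishes at such a point. For $p\in\{\pm p_1,\dots,\pm p_l\}$ we call
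$$\Sigma(p)=\{x\in\partial B:\ x\text{ is regular},\ p(x)=0,\ x^T\nabla p(x)<0\}$$
a *piece*. There are at most $12n$ pieces. They are relatively open in $\partial B$, and they partition the regular points.

Near $x\in\Sigma(p)$, the polynomial $p$ decreases strictly along rays from the origin. So near $x$ the boundary $\partial B$ coincides with the smooth hypersurface $p=0$, with $p>0$ inside $B$ and $p<0$ outside.

Put
$$r=\frac{c_0}{n^2\ln 2n},\qquad \rho=\frac r{18},$$
where the absolute constant $c_0\le\frac12$ is fixed in Lemma 4.4. A piece is *thick* if it contains $\partial B\cap(x_0+rB)$ for some $x_0\in\partial B$.

**Construction.** For each thick piece $\Sigma=\Sigma(p)$, take $x_0$ as above and put $K=\operatorname{conv}\Sigma$.

- *Case 1: $|b|\ge\frac12$ for all $b\in K$.* By separation there is a linear function $\ell$ with $|\ell|\le1$ on $B$ and $\ell\ge\frac12$ on $K$. Put $E_\Sigma(v)=16\,\ell(v)^2$.
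- *Case 2: $|b|<\frac12$ for some $b\in K$.* Put $a=\frac12(x_0+b)$ and $E_\Sigma(v)=(200/\rho)^2N_a(v)^2$.

The ellipsoid is $\{v:E(v)\le1\}$, where $E$ is the sum of the forms $E_\Sigma$ over the thick pieces.

That $N_a$ is defined in Case 2 will follow from Lemmas 4.2 and 4.5.

## 4. Preliminary lemmas

The lemmas have the following roles.

- Lemma 4.1 compares $\|\cdot\|_H$ with $|\cdot|_y$ under (B).
- Lemma 4.2 shows that $p^{1/3}$ is concave on the convex hull of its piece.
- Lemma 4.3 derives bounds on $T$ from this concavity.
- Lemma 4.4 shows that every boundary point is close to a thick piece.
- Lemma 4.5 finds a ball in the hull of a thick piece in Case 2.
- Lemma 4.6 estimates $E_\Sigma$.

Define $\gamma>0$ by
$$\gamma^2=\min_{0\le s\le1}\Big\{1+s^2\Big(1-\frac1{(1+3s)^2}-\frac1{(3+s)^2}\Big)\Big\}.$$
The inner bracket is at least $-\frac19$. It is positive for $s\ge\frac1{40}$ and negative for $s=\frac1{100}$. Hence $1-\frac1{14400}\le\gamma^2<1$.

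**LEMMA 4.1.** *Under* (B), *for all $y\in\mathcal F'$ and all $d$,*
$$\gamma\,|d|_y\le\|d\|_H\le\tfrac32\sqrt n\,|d|_y .$$
*The constant $\gamma$ is best possible.*

*Proof.* Let $d\neq0$, and let $y+td$ be feasible exactly for $-u\le t\le b$. Write
$$g_i(t)=\frac{f_i(y+td)}{f_i(y)}=1-\chi_it-\tfrac12\psi_it^2-\tfrac16\omega_it^3 .$$
Then $\|d\|_H^2=\sum_i(\chi_i^2+\psi_i)$, and $\psi_i+\omega_it\ge0$ on $[-u,b]$.

Suppose that $g_i(b)=0$. Since $\omega_i\le\psi_i/u$, we have $1\le\chi_ib+\kappa\psi_ib^2$ with $\kappa=(3u+b)/(6u)$. Therefore
$$\chi_i^2+\psi_i\ \ge\ \frac1{b^2}\min_X\Big(X^2+\frac{1-X}\kappa\Big)=\frac1{b^2}-\frac1{(3u+b)^2}. \tag{5}$$
The same bound, with $b$ and $u$ interchanged, holds for a constraint that vanishes at $-u$. If one $g_i$ vanishes at both ends, then all its zeros are real. In that case $\chi_i^2+\psi_i$, which is the sum of their inverse squares, is at least $b^{-2}+u^{-2}$. In all cases
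$$\|d\|_H^2\ge\frac1{b^2}+\frac1{u^2}-\frac1{(3u+b)^2}-\frac1{(3b+u)^2}. \tag{6}$$
We may assume that $b\le u$, so that $|d|_y=1/b$. Putting $s=b/u$ in (6) gives the lower bound.

Equality holds in (5) for
$$\chi=\frac{3u}{b(3u+b)},\qquad \psi=\frac{6u}{b(3u+b)^2},\qquad \omega=\frac\psi u .$$
This cubic $g$ is concave on $[-u,b]$, vanishes at $b$, and has $g(-u)=1+\chi u-\psi u^2/3>0$. Together with the corresponding cubic for the endpoint $-u$, it gives an instance of (B) with $m=1$ and equality in (6). So $\gamma$ cannot be improved.

Finally, let $|d|_y\le1$. Then $|\omega_i|\le\psi_i$ and $g_i(\pm1)\ge0$. It follows that $\psi_i\le2$ and $|\chi_i|\le1-\psi_i/3$. Hence $\chi_i^2+\psi_i\le\frac{19}9<\frac94$. □

In Lemmas 4.2 and 4.4–4.6 we use the setting of §3.

**LEMMA 4.2.** *Let $\Sigma=\Sigma(p)$ be a nonempty piece, and let $K=\operatorname{conv}\Sigma$.*

(i) *Let $x\in\Sigma$. Then $T(x,x,w)\ge0$ for all $w\in B$. Moreover, $T(x,u,u)\le0$ for every $u\in\mathbb R^{m+1}$ with $T(x,x,u)=0$. In particular, $T_x$ is Lorentzian.*

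(ii) *Let $\deg p\ge2$, and let $a$ be an interior point of $K$. Then $T(a,a,x)>0$ for all $x\in\Sigma$, and $T_a$ is Lorentzian. Hence $p$ is positive and $p^{1/3}$ is concave on the interior of $K$.*

*Proof.* (i) We have $3T(x,x,w)=\nabla p(x)^T(w-x)$, and $\nabla p(x)$ is an inner normal of $B$. This gives the first claim.

If $T(x,x,u)=0$, then $u=\alpha x+v$ with $v$ a tangent direction, and $T(x,u,u)=T(x,v,v)$. The tangent line misses the interior of $B$, so $p(x+tv)\le0$ for small $t$. By (2), $T(x,v,v)\le0$.

(ii) Since $p$ is irreducible of degree at least two, it does not vanish on an open subset of a hyperplane. Thus every tangent hyperplane meets $\Sigma$ in a relatively closed, nowhere dense set.

We first show that
$$T(x,x',x'')\ge0\qquad\text{for all }x,x',x''\in\Sigma. \tag{7}$$
By density we may assume that $\beta=T(x,x,x')$ and $\alpha=T(x,x,x'')$ are positive. Applying (i) to $u=\alpha x'-\beta x''$ gives
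$$2\alpha\beta\,T(x,x',x'')\ge\alpha^2T(x,x',x')+\beta^2T(x,x'',x'').$$
The right-hand side is nonnegative, by (i) at $x'$ and at $x''$. This proves (7).

Since $a$ is an interior point of $K$, it is a combination with positive coefficients of points $x_1,\dots,x_J\in\Sigma$ that span $\mathbb R^{m+1}$. Any prescribed point of $\Sigma$ can be included among them. Choose $x_{J+1}\in\Sigma$ outside the tangent hyperplanes at $x_1,\dots,x_J$. For small $\lambda_{J+1}>0$, the vector $a-\lambda_{J+1}x_{J+1}$ is still a positive combination of $x_1,\dots,x_J$. Thus
$$a=\sum_{j=1}^{J+1}\lambda_jx_j,\qquad \lambda_j>0 .$$

Let $A$ be the symmetric matrix with entries $A_{jk}=T(a,x_j,x_k)$. By (7) it is nonnegative. It is irreducible, because
$$A_{j,J+1}\ge\lambda_jT(x_j,x_j,x_{J+1})>0\qquad(j\le J).$$
In particular, $\delta_j:=(A\lambda)_j=T(a,a,x_j)$ is positive for every $j$.

Put $W=\operatorname{diag}(\lambda_j/\delta_j)$. For $u=\sum_j\xi_jx_j$, inequality (3) for the forms $T_{x_j}$ gives
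$$\xi^TA\xi=\sum_j\lambda_jT(x_j,u,u)\le\sum_j\frac{\lambda_j}{\delta_j}\,T(x_j,a,u)^2=\xi^TAWA\xi .$$
So $G=W^{1/2}AW^{1/2}$ satisfies $G\preceq G^2$, and therefore has no eigenvalue in $(0,1)$.

On the other hand, $G$ is nonnegative and irreducible, and it fixes the positive vector $W^{-1/2}\lambda$. By the Perron–Frobenius theorem, $1$ is its largest eigenvalue and is simple. Hence $G$, and with it $A$, has exactly one positive eigenvalue. As the $x_j$ span $\mathbb R^{m+1}$, the same holds for $T_a$. Finally, $p(a)=\sum_j\lambda_j\delta_j>0$. □

**LEMMA 4.3.** *Let $B$ be the unit ball of any norm $|\cdot|$, let $\rho>0$, and let $p$ have degree at most three. Suppose that $p(a)=1$, and that $p$ is positive and $p^{1/3}$ is concave on the interior of $a+\rho B$. Then, for all directions $v$ and all $u,w\in\mathbb R^{m+1}$,*
$$N_a(v)\le\frac2\rho\,|v|,\qquad |T(v,u,w)|\le\frac{18}\rho\,|v|\,N_a(u)\,N_a(w).$$

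*Proof.* By homogeneity we may take $|v|=\rho/2$. Concavity gives $0\le p(a\pm2v)^{1/3}\le1\pm2L(v)$, so $|L(v)|\le\frac12$. By (2),
$$0\le p(a+2v)+p(a-2v)=2+24\,T(a,v,v).$$
Hence $N_a(v)^2\le\frac12+\frac1{12}<1$, which is the first claim.

The form $T_{a+v}$ is Lorentzian, and $T_{a+v}(a,a)=1+L(v)\ge\frac12$. By (3) and (4),
$$T(a+v,u,u)\le2\,T(a+v,a,u)^2\le2N_a(a+v)^2N_a(u)^2\le8N_a(u)^2 .$$
Using (4) again, we get $T(v,u,u)\le9N_a(u)^2$. The same holds for $-v$. Thus $|T(v,u,u)|\le9N_a(u)^2$ for all $u$, and the second claim follows by polarization. □

**LEMMA 4.4.** *If the absolute constant $c_0$ is small enough, then every $h\in\partial B$ is within distance $\frac14$ of a point of a thick piece.*

*Proof.* Write $P(su)=s^\mu Q(s,u)$, where $Q$ is not divisible by $s$. The polynomial $P$ is not homogeneous, since it is nonzero and vanishes on $\partial B$. So $Q$ has positive degree in $s$.

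The substitution $u\mapsto su$ is an automorphism of $\mathbb R[s,s^{-1},u]$, and $P$ is squarefree. Hence $Q$ is squarefree. By Gauss's lemma it remains so over the field $\mathbb R(u)$. The resultant
$$R(u)=\operatorname{Res}_s(Q,\partial Q/\partial s)$$
is therefore a nonzero polynomial. Its Sylvester matrix has order at most $12n$ and entries of degree at most $6n$, so $\deg R\le72n^2$. If $u\ne0$ and $R(u)\ne0$, then $s=1/|u|$ is a simple zero of $P(su)$. This means that $u/|u|$ is regular.

We use the following fact, which is proved in the Appendix.

> **(Z)** Let $R$ be a nonzero polynomial of degree at most $k$, $k\ge1$, on a finite-dimensional real normed space. For every $h$ and $\sigma>0$ there is a $u_0$ with $|u_0-h|\le\sigma$ such that $R$ has no zero within distance $c\sigma/(k\ln2k)$ of $u_0$.

Take $\sigma=\frac18$. If $c_0$ is small enough, then the ball $u_0+2rB$ contains neither the origin nor a zero of $R$. Its radial projection on $\partial B$ is a connected set of regular points, so it lies in one piece $\Sigma$.

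Put $x_0=u_0/|u_0|$. Then $|x_0-h|\le\frac14$. If $x\in\partial B$ and $|x-x_0|\le r$, then $|u_0|\,x\in u_0+2rB$, and so $x\in\Sigma$. Hence $\Sigma$ is thick. □

**LEMMA 4.5.** *In Case* 2 *of the Construction, $\deg p\ge2$ and $a+\rho B\subset K$.*

*Proof.* If $p$ were linear, then $K$ would lie in a supporting hyperplane of $B$. This contradicts $|b|<\frac12$.

Let $|v|\le\rho$, and put $w=x_0+2v$ and $x(s)=b+s(w-b)$. Then $a+v=x(\frac12)$ and $1-2\rho\le|w|\le1+2\rho$. Since $\rho\le\frac1{18}$, the triangle inequality gives
$$|x(1-4\rho)|\le2\rho+(1-4\rho)(1+2\rho)<1,$$
$$|x(1+8\rho)|\ge(1+8\rho)(1-2\rho)-4\rho>1 .$$
So $x(s^*)\in\partial B$ for some $s^*\in[1-4\rho,1+8\rho]$.

As $|w-b|\le2$, we have $|x(s^*)-x_0|\le2\rho+16\rho=r$. Thus $x(s^*)\in\Sigma$. Because $s^*>\frac12$, the point $a+v$ lies on the segment from $b$ to $x(s^*)$, and this segment is in $K$. □

**LEMMA 4.6.** *For a thick piece $\Sigma$, the form $E_\Sigma$ is positive semidefinite and satisfies*
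$$E_\Sigma(v)\le(400/\rho^2)^2\,|v|^2\quad\text{for all }v.$$
*If $h\in\partial B$ and $|h-x|\le\frac14$ for some $x\in\Sigma$, then $E_\Sigma(h)\ge1$.*

*Proof.* In Case 1 we have $|\ell(v)|\le|v|$ and $\ell(h)\ge\ell(x)-\frac14\ge\frac14$. This gives both claims.

In Case 2, Lemmas 4.5 and 4.2 show that Lemma 4.3 applies, after scaling $p$ so that $p(a)=1$. Its first inequality is the upper bound.

For the lower bound, note that $L(x)>0$ and $T(a,x,x)\ge0$ by Lemma 4.2. Hence
$$N_a(x)\le\sqrt2\,L(x). \tag{8}$$
Let $\{\ell_x=1\}$ be the tangent hyperplane of $B$ at $x$, with $\ell_x$ linear. Since $B$ is symmetric, $|\ell_x|\le1$ on $B$. Thus $|\ell_x(a)|\le1$ and $\ell_x(h)\ge\frac34$.

Regard $h$ as a direction. Then the point $a+sh$ lies on the tangent hyperplane for some $s\in[0,\frac83]$. By Lemma 4.2(i),
$$0\ge T(x,a+sh,a+sh)=L(x)+2s\,T(a,x,h)+s^2\,T(h,x,h).$$
We bound the second term by (4) and the third by Lemma 4.3. With (8) this gives
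$$L(x)\le\Big(2s+\frac{18s^2}\rho\Big)N_a(x)N_a(h)\le\frac{134\sqrt2}\rho\,L(x)\,N_a(h).$$
Dividing by $L(x)$, we obtain $N_a(h)\ge\rho/200$. □

## 5. The main results

We begin with convex constraint functions.

**THEOREM 5.1.** *Assume* (B).

(i) *Every polynomial of degree at most three that is convex on $\mathcal F$, and in particular every $f_i$, satisfies the Relative Lipschitz Condition with $M=1/\gamma<1.0001$.*

(ii) *The function $\frac75\phi$ is a self-concordant barrier for $\mathcal F$ with parameter $\frac75n$.*

*Proof.* (i) Let $f$ be such a polynomial, and let $h\ne0$. The function $t\mapsto v^T\nabla^2f(y+th)v$ is affine. By Lemma 4.1 it is nonnegative for $|t|\le\gamma/\|h\|_H$. So the absolute value of its slope is at most $\|h\|_H/\gamma$ times its value at $t=0$. This is (1).

(ii) Let $\|d\|_H=1$, and use the notation of the proof of Lemma 4.1. Put $X^2=\sum_i\chi_i^2$ with $X\ge0$, so that $\sum_i\psi_i=1-X^2$. By (i), $|\omega_i|\le M\psi_i$. Therefore
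$$|D^3\phi[d,d,d]|=\Big|\sum_i(2\chi_i^3+3\chi_i\psi_i+\omega_i)\Big|\le2X^3+(3X+M)(1-X^2).$$
With $s=1-X$, the right-hand side is at most
$$2+2Ms-(2+M)s^2\le2+\frac{M^2}{2+M}<2\sqrt{7/5}.$$
Finally, $(D\phi[d])^2=(\sum_i\chi_i)^2\le n$. □

Consider now the problem of maximizing $f_0$ over $\mathcal F=\{y:f_i(y)\le0,\ 1\le i\le n\}$. Suppose that (B) holds and that $f_0$ is a polynomial of degree at most three, concave on $\mathcal F$.

We run the method of [6] with objective weight $q=n$, from a starting point and lower bound as prescribed there. By [6, §5], it finds an $\epsilon$-optimal solution in $O((1+M)^2\sqrt n|\ln\epsilon|)$ linesearches for the updating factor $\theta=1/(2\sqrt n)$. For a fixed $\theta\in(0,1)$ the bound is $O((1+M)^2n|\ln\epsilon|)$. Theorem 5.1 supplies $M$, so there is no condition left to check. The bounds become
$$O(\sqrt n\,|\ln\epsilon|)\qquad\text{and}\qquad O(n\,|\ln\epsilon|),$$
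as for linear programming.

We now drop all assumptions on the sign and the convexity of the $f_i$.

**THEOREM 5.2.** *There is an absolute constant $C$ such that the following holds under* (A), *in every dimension $m$.*

(i) *For every $y\in\mathcal F'$ there is an ellipsoid $\mathcal E_y$, centered at the origin, with*
$$\mathcal E_y\subset(\mathcal F-y)\cap(y-\mathcal F)\subset Cn^5\,\mathcal E_y .$$

(ii) *If $y$ maximizes $|f_1\cdots f_n|$ over $\mathcal F$, then*
$$y+\mathcal E_y\subset\mathcal F\subset y+Cn^7\,\mathcal E_y .$$

*Proof.* (i) The case $m=1$ is trivial. For $m\ge2$, let $E$ be the form constructed in §3. By Lemmas 4.4 and 4.6, $E\ge1$ on $\partial B$. As there are at most $12n$ pieces,
$$|v|\le\sqrt{E(v)}\le\sqrt{12n}\,\frac{400}{\rho^2}\,|v|\le Cn^{9/2}(\ln2n)^2\,|v| .$$
So we may take $\mathcal E_y=\{v:E(v)\le1\}$.

(ii) The polynomial $\Pi=f_1\cdots f_n$ is nonzero and vanishes on $\partial\mathcal F$. Hence $\Pi(y)\ne0$ and $y\in\mathcal F'$.

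Let $y+td$ be feasible exactly for $-u\le t\le b$. By Markov's inequality, the derivative of $\Pi(y+td)$ on this interval is at most $2(3n)^2|\Pi(y)|/(b+u)$ in absolute value. Since $\Pi$ vanishes at both ends, it follows that
$$b+u\le18n^2\min\{b,u\}.$$
Thus $\mathcal F-y\subset18n^2B_y$, and (i) completes the proof. □

Under (B), the point in (ii) is the analytic center. The theorem also applies to each set $\mathcal F\cap\{f_0\ge z\}$ of the method of centers, provided that this set is convex with nonempty interior and $\deg f_0\le3$.

Theorem 5.2 has no analogue in degree four. It also shows that one quartic constraint cannot be simulated by a few cubic ones, even with additional variables.

**COROLLARY 5.3.** *Let $\mathcal Q=\{y\in\mathbb R^m:\sum_jy_j^4\le1\}$. Let $\mathcal F$ be a convex body of any dimension that satisfies* (A), *and let $\pi$ be an affine map with $\mathcal Q\subset\pi(\mathcal F)\subset\alpha\mathcal Q$. Then $\alpha n^7\ge c\,m^{1/4}$.*

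*Proof.* Apply $\pi$ to the inclusions of Theorem 5.2(ii), and use the symmetry of $\mathcal Q$. This gives a Euclidean norm with
$$\|d\|_4\le\|d\|\le\Lambda\|d\|_4,\qquad \Lambda=C\alpha n^7 .$$
The average of $\|\sum_j\pm e_j\|^2$ over all signs equals $\sum_j\|e_j\|^2$, which is at least $m$. Each term of the average is at most $\Lambda^2\sqrt m$. Hence $\Lambda\ge m^{1/4}$. □

*Remark 1.* Since $\gamma<1$, Lemma 4.1 of [6] does not extend literally to cubics. The open unit ball of the $H$-norm can leave the feasible region, although the ball of radius $0.9999$ cannot. The constant in Theorem 5.1(i) cannot be taken below $1$, as one sees from $f_1=y^3-1$, $f_2=-y$ and $y\downarrow0$.

*Remark 2.* A polynomial dependence on $n$ in Theorem 5.2 is necessary. The cube needs a factor $\sqrt n$ in (i), and the simplex needs a factor $n-1$ in (ii). We do not expect the exponents $5$ and $7$ to be optimal. The Construction proves existence only, and we do not claim that it can be carried out efficiently.

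*Remark 3.* Theorem 5.1(ii) holds, with a larger absolute constant, under a weaker assumption than (B). It suffices that (A) holds, that each $p_i=-f_i$ is positive on $\mathcal F'$, and that each $p_i^{1/3}$ is concave there.

To see this, apply Lemma 4.3 to $p_i/p_i(y)$ with $a=y$, $B=B_y$ and $\rho=1$. The third derivative of $-\ln p_i$ along $d$ is
$$-6T(d,d,d)+54L(d)T(y,d,d)-54L(d)^3 .$$
In absolute value this is at most $324\,|d|_yN_y(d)^2$. Summing over $i$ gives $|D^3\phi[d,d,d]|\le108\,|d|_y\|d\|_H^2$.

If $|d|_y=1$, then some $p_i$ vanishes at $y+d$ or at $y-d$. For that $i$, (2) gives $1\le3N_y(d)+21N_y(d)^2$, so $N_y(d)>\frac17$. Hence $|d|_y\le7\|d\|_H$ for all $d$. Finally, $(D\phi[d])^2\le3n\|d\|_H^2$.

*Remark 4.* Under (A) alone, Lemma 4.2 gives the concavity needed in Remark 3 only on the convex hull of each piece. We have not been able to decide whether (A) implies the existence of a self-concordant barrier whose parameter is bounded in terms of $n$.

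## Appendix: Proof of (Z)

The argument is related to the Markov–Bernstein inequality for the weight $e^{-|t|}$ [14]. We may assume that $h=0$ and $\sigma=1$. We use Chebyshev's bound: a polynomial of degree at most $k$ that is bounded by $1$ on $[-1,1]$ is bounded by $(2|t|)^k$ for $|t|\ge1$.

Let $R_0>0$ be the maximum of $|R|$ on $|u|\le\frac12$. Applying Chebyshev's bound on lines through the origin, we find for $|u|\ge1$ that
$$|R(u)|\,e^{-3k|u|}\le R_0\big(4|u|e^{-3|u|}\big)^k<R_0\,e^{-3k/2}.$$
So the function $|R(u)|e^{-3k|u|}$ attains its maximum at a point $u_0$ with $|u_0|<1$.

Fix $v$ with $|v|=1$, and put $g(t)=R(u_0+tv)/R(u_0)$. Then $g(0)=1$, and $|g(t)|\le e^{3k|t|}$ for real $t$. For $|t|\ge1$, Chebyshev's bound also gives $|g(t)|\le e^{3k}(2|t|)^k$. Together these imply
$$\ln|g(t)|\le6k\ln(1+|t|)\qquad(t\in\mathbb R).$$

Let $\delta=1/(3k\ln2k)$, and let $\xi,\eta$ be real with $|\xi|,|\eta|\le\delta$. The Poisson inequality holds for each linear factor of $g$, and hence for $g$. It yields
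$$\ln|g(\xi+i\eta)|\le\frac1\pi\int_{-\infty}^\infty\frac{\ln|g(\xi+\eta t)|}{1+t^2}\,dt\le6k\Big(\delta+\frac2\pi\int_0^\infty\frac{\ln(1+\delta t)}{1+t^2}\,dt\Big).$$
Splitting the last integral at $t=1/\delta$ shows that it is at most $C\delta\ln(1/\delta)$. Since $k\delta\ln(1/\delta)\le C$, the polynomial $g$ is bounded by an absolute constant on the complex disc of radius $\delta$.

By the Schwarz lemma, $|g(t)-1|\le C|t|/\delta$ on that disc. Thus $g$ has no zero with $|t|\le c\delta$. As $v$ was arbitrary, (Z) follows. □
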